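# Order-Preserving Exploration and the Price of Fairness in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner is meritocratically fair if it never favors an action over one whose long-term value is higher by more than a tolerance $\alpha$. Jabbari et al. (2017) measured value by $Q^*$, obtained learning times exponential in the horizon $1/(1-\gamma)$, and asked whether a meaningful notion of fairness permits polynomial-time learning. We answer this question for long-term meritocratic notions. Following the reward-shaping method ADOPS, we let an intrinsic reward guide the agent and override it when it might reverse the extrinsic order of the actions *under the agent's own policy*. With $k$ actions and values scaled to $[0,1]$, the resulting learner is fair at every step with respect to the returns that its choices will actually produce. It learns in time $k^{2/\alpha}$ times a polynomial in all parameters, including the horizon. We prove that no long-term notion of merit can improve its exponent by more than a factor $k/(k-1)$, so none is also polynomial in $1/\alpha$. Finally, we determine the exact exponent for the original $Q^*$ notion, which is $\ln(1/\alpha)/\ln(1/\gamma)$.

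## 1 Introduction

Reinforcement Learning (RL) is increasingly proposed for decisions about people, such as hiring and lending, where the decisions made during training have real consequences. Jabbari et al. (2017) therefore require that a learner never give an action more probability than a substantially better one. Their algorithm, Fair-E³, meets this requirement in time exponential in the horizon $H=1/(1-\gamma)$, and they give an exponential lower bound. They leave open whether some meaningful notion of fairness allows learning in time polynomial in all parameters.

A similar tension arises in reward shaping, where an exploration bonus can make an inferior action look best. Action-Dependent Optimality-Preserving Shaping (ADOPS; Forbes et al., 2025) keeps the bonus and corrects it only when it would reverse an extrinsic preference. Its ideal form reads preferences from $Q^*$. Its practical form reads them from the current policy's critic.

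We show that this change of critic has an exponential effect on fair learning. Our method, Order-Preserving Exploration (OPEX), and the accompanying lower bounds give three results.

1. **Fair learning is possible in time polynomial in the horizon.** When merit is the return that will actually follow an action, OPEX is fair at every step. Its learning time is polynomial in all other parameters whenever the tolerance is a fixed fraction of the value range (Theorem 5.4).

2. **No long-term notion of merit does substantially better.** A nearly matching lower bound applies even if an action counts as worse only when it is worse under every continuation (Theorem 4.1). In particular, no such notion is polynomial in both the horizon and the inverse tolerance.

3. **The original notion has an exact exponent.** Fairness with respect to $Q^*$ costs $k^{\ln(1/\alpha)/\ln(1/\gamma)}$, up to polynomial factors (Theorems 4.2 and 5.2). At the tolerance used by Jabbari et al., this is $k^{\Theta(H\log H)}$, whereas the previous lower bound was $k^{\Omega(H)}$.

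## 2 Background and Related Work

We first place the problem in context. Section 3 describes the two methods closest to ours.

### 2.1 Meritocratic Fairness

Joseph et al. (2016) introduced meritocratic fairness for bandits. Their algorithm plays uniformly over a set of leading arms, a device that we also use. Jabbari et al. (2017) extended the definition to Markov Decision Processes (MDPs). We borrow their restriction to nearly optimal actions and their use of indistinguishable chains in lower bounds. Much of the later work constrains population-level outcomes instead; see Gajane et al. (2022) and Jabbari and Wang (2026). We know of no later improvement to the 2017 bounds.

### 2.2 Shaping and Exploration

Potential-based shaping preserves optimal policies by shifting all action values at a state equally (Ng et al., 1999). Forbes et al. (2025) allow action-dependent shifts and protect only the relevant comparisons.

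Our treatment of known and unknown state-action pairs comes from E³ (Kearns and Singh, 2002) and R-max (Brafman and Tennenholtz, 2002). The exponent $\ln k/\ln(1/\gamma)$ in our potential functions is familiar from optimistic planning (Hren and Munos, 2008). Our proofs use no theorem from these papers.

## 3 Preliminaries and Previous Methods

An MDP $M$ has $n$ states, a set $A$ of $k\ge2$ actions, a transition kernel $P$, rewards in $[0,1]$ with means $r(s,a)$, and a discount $\gamma\in[1/2,1)$. We multiply all discounted values by $1-\gamma$, so that they lie in $[0,1]$. A tolerance $\alpha$ here thus equals a tolerance $\alpha H$ in Jabbari et al. Throughout, $\alpha,\varepsilon,\delta\in(0,1)$.

The learner follows a single trajectory and draws $a_t$ from a history-dependent distribution $\mu_t$. As in Jabbari et al., $M$ is unichain. Let $\pi^*$ be a deterministic stationary discount-optimal policy, and let $\rho^*$ be its long-run average reward. The reward mixing time $T^*_\varepsilon$ is the least integer such that, from every state and for all $N\ge T^*_\varepsilon$, the expected $N$-step average reward of $\pi^*$ is at least $\rho^*-\varepsilon$.

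The *learning time* is the least $T_0$ such that
$$
\rho^*-\frac1T\,\mathbb E\sum_{t<T}V^*(s_t)\le2\varepsilon\qquad\text{for all }T\ge T_0. \tag{1}
$$
This is the $\varepsilon$-optimality criterion of Jabbari et al., with the expectation taken over all randomness. We write $\mathrm{poly}$ for a fixed polynomial in $n,k,H,1/\alpha,1/\varepsilon,T^*_\varepsilon$ and $\ln(1/\delta)$.

Given merits $q_t(a)$, a learner is *$\alpha$-fair* if in every MDP, with probability at least $1-\delta$,
$$
q_t(a)>q_t(a')+\alpha\ \Longrightarrow\ \mu_t(a)\ge\mu_t(a')\qquad\text{for all }t,a,a'. \tag{2}
$$
Uniform play always satisfies (2).

### 3.1 Fair-E³

Approximate-action fairness is (2) with the *ideal merit* $q_t(a)=Q^*(s_t,a)$. Fair-E³ achieves it by estimating $Q^*$ from uniformly random trajectories. Its bound is displayed with a factor $k^{H+5}$ inside $\tilde O(\cdot)$, while the number of trajectories it takes per state has exponent $\ln(H/\varepsilon)/\ln(1/\gamma)+3$. The accompanying lower bound is $k^{cH}$ with $c<1$, for $\alpha<1/(8H)$.

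### 3.2 ADOPS

ADOPS maintains separate extrinsic and intrinsic critics for the current policy. It clips the intrinsic reward so that the combined advantage is negative exactly when the extrinsic advantage is. We adopt the two on-policy critics and the rule of intervening only to protect a comparison. Because (2) constrains probabilities, we apply the correction to the action distribution.

## 4 More General Conditions for Fairness

The ideal merit credits an action with what an optimal agent would earn afterwards. This is one of many ways to account for long-term consequences.

### 4.1 Merits Beyond $Q^*$

A *long-term merit* is any merit of the form $q_t(a)=Q^\pi(s_t,a)$, where the continuation $\pi$ may depend on $M$, the history, and $a$. Our main example is the *on-policy merit*
$$
q_t^{\rm on}(a)=\mathbb E\Big[(1-\gamma)\sum_{i\ge0}\gamma^ir_{t+i}\ \Big|\ \text{history at time }t,\ a\text{ is played, the learner continues}\Big].
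$$
The expectation is taken in the true MDP and includes all future learning. Thus an on-policy fair learner never favors a choice that will, in fact, turn out substantially worse in expectation.

Say that $a$ *dominates* $a'$ at $s$ if $Q^\pi(s,a)>Q^{\pi'}(s,a')+\alpha$ for all policies $\pi,\pi'$. A learner is *minimally $\alpha$-fair* if, with probability at least $1-\delta$, it never gives an action more probability than one that dominates it. Fairness for any long-term merit implies minimal fairness.

### 4.2 Lower Bounds

Two exponents govern the problem:
$$
L(\alpha)=\frac{\ln\big(1+(1-\gamma)/\alpha\big)}{\ln(1/\gamma)},\qquad L^*(\alpha)=\frac{\ln(1/\alpha)}{\ln(1/\gamma)}.
$$
Since $1/H\le\ln(1/\gamma)\le(2\ln2)/H$, we have
$$
\tfrac12\min\{H,1/\alpha\}\le L(\alpha)\le1/\alpha,\qquad L^*(\alpha)=\Theta\big(H\ln(1/\alpha)\big). \tag{3}
$$

**Theorem 4.1.** *Let $\delta\le1/4$ and $L=L(\alpha)\ge14$. Every minimally $\alpha$-fair learner has worst-case learning time at least*

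- *$k^{L-3}/4$ if $\varepsilon<\alpha/16$;*
- *$k^{L/2-2}/4$ if $\varepsilon<1/32$.*

**Theorem 4.2.** *Let $L^*=L^*(\alpha)\ge5$, $R=\lfloor L^*\rfloor+\lceil H(8+\ln H)\rceil$, $\delta\le1/(4R)$ and $\varepsilon\le1/8$. Every learner that is $\alpha$-fair for the ideal merit has worst-case learning time at least $k^{L^*-4}/4$.*

In both theorems the hard MDPs are unichain, their rewards depend only on the state, and $n$ and $T^*_\varepsilon$ are polynomial in $H$, $1/\alpha$ and $1/\varepsilon$. The proofs are in Appendix B.

## 5 OPEX for Order-Preserving Exploration

OPEX computes an intrinsically motivated *guide* and passes it through a *filter*. We describe the guide, then a filter for the ideal merit, and then our main construction, a filter for the on-policy merit.

### 5.1 The Guide

**Parameters.** Set
$$
p=\frac{\ln k}{\ln(1/\gamma)},\qquad\beta=\min\Big\{\frac{\alpha}{24pH},\frac\varepsilon{10}\Big\},\qquad\alpha_1=\alpha-5\beta,\qquad w=\lceil H\ln(1/\beta)\rceil .
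$$
Then $\gamma^p=1/k$, $1\le H/2\le p\le H\ln k$, and $\gamma^w\le\beta$.

Since $T^*_\varepsilon$ is unknown, OPEX runs in epochs $i=1,2,\dots$, each starting without data. Epoch $i$ uses
$$
N=\max\{2^i,\lceil3w/\beta\rceil\},\quad B=N+3w,\quad\nu=\frac{\beta^2}{B+1},\quad m=\Big\lceil\frac{n+\ln(nk/\delta_i)}{\nu^2}\Big\rceil,
$$
where $\delta_i=\min\{\beta,\delta2^{-i}\}$. Put $W_i=B+2Nnkm/(\beta\kappa)$, where $\kappa$ is specified with each filter. Epoch $i$ consists of the least number of *blocks* of $B$ steps whose total length is at least $4W_{i+1}/\varepsilon$.

**The model.** Each block follows a plan fixed at its start, with steps indexed by $h=0,\dots,B-1$. A pair $(s,a)$ is *known* if it has $m$ samples when the block starts. Its first $m$ samples give estimates $\hat r$ and $\hat P$. Let $\tau$ be the first step, from the step under consideration onwards, at which an unknown pair is played. The empirical model $\hat M$ stops at $\tau$.

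Call $\hat M$ *accurate* if every known pair has reward error and total variation error at most $\nu$. Apply Hoeffding's inequality to the rewards and to every subset of states. The probability that some model in epoch $i$ is inaccurate is at most $nk(2^n+2)e^{-2m\nu^2}\le\delta_i$. Hence all models are accurate with probability at least $1-\delta$.

For an accurate model and any policy, the stopped paths in $\hat M$ and $M$ can be coupled to agree with probability at least $1-B\nu$. This gives the usual simulation bound.

> **(S)** Suppose a payoff in $[0,\Lambda]$, with $\Lambda\ge1$, is determined by the stopped path and changes by at most $\nu$ when $\hat r$ is replaced by $r$. Then its expectations in $\hat M$ and $M$ differ by at most $\Lambda\beta^2$.

**Critics.** For a policy $\pi$, starting from $(s,a)$ at step $h$ in $\hat M$, define
$$
\hat Q^\pi_h(s,a)=\hat{\mathbb E}^\pi\Big[(1-\gamma)\!\!\sum_{h\le t<\tau\wedge B}\!\!\gamma^{t-h}\hat r(s_t,a_t)\Big],\qquad\hat U_h^\pi(s,a)=\hat{\mathbb P}^\pi(\tau<B).
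$$
These are the extrinsic and intrinsic critics. The optimistic value is
$$
\bar Q_h(s,a)=\max_\pi\Big\{\hat Q^\pi_h(s,a)+\hat{\mathbb E}^\pi\big[\gamma^{\tau-h}\mathbf 1\{\tau<B\}\big]\Big\}\in[0,1].
$$
Let $\hat V_h^\pi$ and $\bar V_h=\max_a\bar Q_h$ be the corresponding state values, both zero at $h=B$. Define
$$
A_h(s)=\{a:\bar Q_h(s,a)\ge\bar V_h(s)-5\beta\}.
$$

Suppose the model is accurate. Applying (S) to $\pi$ and to $\pi^*$ respectively gives
$$
\hat Q^\pi_h\le Q^*+\beta,\qquad\bar Q_h\ge Q^*-2\beta\quad\text{for }h<N+2w. \tag{4}
$$
The second inequality also uses $\gamma^{B-h}\le\beta$.

For a Markov policy $\pi$, let $D_h=\bar V_h-\hat V^\pi_h\in[0,1]$. If $(s,a)$ is known, then $\bar Q_h(s,a)-\hat Q^\pi_h(s,a)=\gamma\hat P_{s,a}D_{h+1}$. If also $a\in A_h(s)$, it follows that
$$
\bar V_h(s)-\hat Q^\pi_h(s,a)\le6\beta+\gamma P_{s,a}D_{h+1}. \tag{5}
$$
Note that (5) involves the true kernel. This will let us bound exponentially small probabilities using a model of only polynomial accuracy.

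**The guide and the filter.** The guide $g$ is a deterministic Markov policy that maximizes
$$
\hat J(g)=\hat{\mathbb E}^g\Big[\frac1N\sum_{h<N\wedge\tau}\hat r(s_h,a_h)+\frac1\beta\mathbf 1\{\tau<N+w\}\Big]\quad\text{subject to }g_h(s)\in A_h(s).
$$
The second term is the intrinsic reward.

A filter turns $g$ into the Markov plan $\pi$ that is executed, and *flags* some pairs $(h,s)$. Let $u_h(s)$ be the true probability that $\pi$, started from $s$ at step $h$, plays an unknown pair before the block ends. The filter has *yield* $\kappa$ if, for every accurate model and every $h<N+w$, the following hold.

- **(Y1)** At an unflagged $(h,s)$, the plan plays $g_h(s)$ surely, this pair is known, and $Q^*(s,g_h(s))\ge V^*(s)-\alpha$.
- **(Y2)** At a flagged $(h,s)$, we have $u_h(s)\ge\kappa$.

**Lemma 5.1.** *If the filter has yield $\kappa$, there is $T_0\le\mathrm{poly}/\kappa$ such that for all $T\ge T_0$:*

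1. *inequality (1) holds;*
2. *the expected average reward over the first $T$ steps is at least $\rho^*-2\varepsilon$;*
3. *in expectation, at most $\varepsilon T$ of these steps violate (2) for the ideal merit.*

The proof is in Appendix A.1. The guide and both filters below are computed by backward induction, in $O(Bn^2k)$ arithmetic operations per block.

### 5.2 The Ideal Filter

Let $\pi^-$ be the policy that, working backwards, picks an action of $A_h(s)$ with the smallest value of $\hat Q_h^{\pi^-}(s,\cdot)$. The ideal filter flags $(h,s)$ if $s$ has an unknown action or if $\bar V_h(s)-\hat V^{\pi^-}_h(s)>\alpha_1$. It plays uniformly at flagged pairs and whenever $h\ge N+2w$. Otherwise it follows the guide.

**Theorem 5.2.** *The ideal filter has yield $\kappa=k^{-L^*(\alpha)-1}/4$. With it, OPEX is $\alpha$-fair for the ideal merit and has learning time at most $k^{L^*(\alpha)}\cdot\mathrm{poly}$.*

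The proof is in Appendix A.2. By Theorem 4.2, this exponent cannot be improved.

### 5.3 An On-Policy Filter

We now build the plan $\pi$ backwards together with its own critics $\hat Q=\hat Q^\pi$ and $\hat U=\hat U^\pi$. The critics at step $h$ depend only on the plan at later steps, so the definition is not circular.

Call $(h,s)$ *blind* if $\max_a\hat U_h(s,a)>2\beta$. In particular, a state with an unknown action is blind. Writing $g=g_h(s)$, the plan is uniform on
$$
C_h(s)=\begin{cases}A&\text{if }(h,s)\text{ is blind or }h\ge N+2w,\\[2pt]\{g\}\cup\{a:\hat Q_h(s,a)>\hat Q_h(s,g)+\alpha_1\}&\text{otherwise.}\end{cases} \tag{6}
$$
The filter flags $(h,s)$ if it is blind or if $\bar V_h(s)-\hat Q_h(s,g)>\alpha_1$.

Sharing probability among $j$ actions can divide the chance of reaching an unknown pair by $j$. Outside blind states, however, it also raises the extrinsic value by at least $\alpha_1(1-1/j)$. Values lie in $[0,1]$, so this can happen only about $1/\alpha$ times along a deterministic path. The following convex potential extends that count to stochastic transitions.

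**Lemma 5.3.** *Let $b=(1-1/k)\alpha_1H$ and $F(x)=(1+x_+/b)^p-1$. Then $F$ is convex and nondecreasing, and for all real $y$ and all $j\in\{1,\dots,k\}$,*
$$
F\big(\gamma y-\alpha_1(1-1/j)\big)\le F(y)/j .
$$

*Proof.* Convexity and monotonicity follow from $p\ge1$. Let $x=\gamma y-\alpha_1(1-1/j)$. The claim is trivial if $x\le0$, so assume $x>0$, which forces $y>0$.

Put $\lambda=(1-1/j)/(1-1/k)\in[0,1]$. Since $\gamma\le1-\lambda+\lambda\gamma$,
$$
1+\frac xb=1-\lambda+\lambda\gamma+\frac{\gamma y}b\le(1-\lambda+\lambda\gamma)\Big(1+\frac yb\Big).
$$
By convexity of $t\mapsto t^p$,
$$
(1-\lambda+\lambda\gamma)^p\le1-\lambda+\lambda/k=1/j .
$$
Hence $F(x)\le(F(y)+1)/j-1\le F(y)/j$. ∎

**Theorem 5.4.** *Let $L'=L\big((1-1/k)\alpha\big)$. The filter (6) has yield $\kappa=\beta k^{-L'-2}/8$. With it, OPEX is $\alpha$-fair for the on-policy merit, and all conclusions of Lemma 5.1 hold with*
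$$
T_0\le k^{L'}\cdot\mathrm{poly},\qquad L'\le\frac k{k-1}L(\alpha)\le\frac2\alpha .
$$

*Proof.* We establish fairness, then (Y1), then a lower bound on $u_h$ that implies (Y2). Fix a block with an accurate model.

*Fairness.* Only the second case of (6) needs attention. The true return after $(s,a)$ is at least the part collected before $\tau\wedge B$. It exceeds that part by at most $\gamma^{\tau-h}\mathbf 1\{\tau<B\}+\gamma^{B-h}$, whatever the learner does in later blocks. Here $\hat U_h(s,a)\le2\beta$ and $\gamma^{B-h}\le\beta$, so (S) gives
$$
\hat Q_h(s,a)-\beta\le q^{\rm on}(a)\le\hat Q_h(s,a)+4\beta\qquad\text{for every }a .
$$
Suppose $q^{\rm on}(a)>q^{\rm on}(a')+\alpha$. If $a'\notin C_h(s)$, it has probability zero and (2) holds. If $a'\in C_h(s)$, then
$$
\hat Q_h(s,a)>\hat Q_h(s,a')+\alpha_1\ge\hat Q_h(s,g)+\alpha_1 .
$$
So $a\in C_h(s)$, and the two actions have equal probability. Since all models are accurate with probability at least $1-\delta$, OPEX is fair.

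*Property (Y1).* At an unflagged pair, every action is known and satisfies
$$
\hat Q_h(s,a)\le\bar V_h(s)\le\hat Q_h(s,g)+\alpha_1 .
$$
Thus $C_h(s)=\{g\}$. By (4),
$$
Q^*(s,g)\ge\bar V_h(s)-\alpha_1-\beta\ge V^*(s)-\alpha_1-3\beta\ge V^*(s)-\alpha .
$$

*A lower bound on $u_h$.* For $h\le N+2w$, define
$$
z_h=6\beta H+\gamma^{N+2w-h},\qquad x_h(s)=\bar V_h(s)-\hat V^\pi_h(s)-z_h .
$$
Note that $z_h=6\beta+\gamma z_{h+1}$. Let $K=(1+1/b)^p$ and $c=\beta/(kK)$. We claim that
$$
u_h(s)\ge c\,F(x_h(s)). \tag{7}
$$
At $h=N+2w$ we have $x_h<0$, so (7) holds. Now let $h<N+2w$ and assume (7) at step $h+1$.

If $(h,s)$ is blind, then by (S) some action leads to an unknown pair with true probability at least $\beta$. Play is uniform and $x_h(s)\le1$, so
$$
u_h(s)\ge\beta/k=cK\ge cF(x_h(s)). \tag{8}
$$

If $(h,s)$ is not blind, let $j=|C_h(s)|$ and $y=P_{s,g}\,x_{h+1}$. Inequality (5) becomes
$$
\bar V_h(s)-\hat Q_h(s,g)\le\gamma y+z_h. \tag{9}
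$$
By (6), $\hat V^\pi_h(s)\ge\hat Q_h(s,g)+\alpha_1(1-1/j)$. Therefore $x_h(s)\le\gamma y-\alpha_1(1-1/j)$. The plan plays $g$ with probability $1/j$. The induction hypothesis, Jensen's inequality and Lemma 5.3 now give
$$
u_h(s)\ge\frac1jP_{s,g}u_{h+1}\ge\frac cjF(y)\ge cF(x_h(s)). \tag{10}
$$
This proves (7).

*Property (Y2).* Let $(h,s)$ be flagged, with $h<N+w$. If it is not blind, then (9) and $z_h\le6\beta H+\beta$ give
$$
\gamma y>\alpha_1-z_h\ge\alpha-12\beta H\ge\alpha/2 .
$$
Since $b\le\alpha H$, Bernoulli's inequality yields $F(y)\ge py/b\ge p/(2H)\ge1/4$. By (10), $u_h(s)\ge c/(4k)$. If the pair is blind, (8) gives at least as much. In both cases $u_h(s)\ge\beta/(4k^2K)$.

It remains to bound $K$. We have $\alpha_1\ge\alpha(1-1/(2p))$, so $(\alpha/\alpha_1)^p\le2$ by Bernoulli's inequality. Hence
$$
K\le\Big(\frac\alpha{\alpha_1}\Big)^p\Big(1+\frac{1-\gamma}{(1-1/k)\alpha}\Big)^p\le2k^{L'} .
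$$
The filter thus has the stated yield, and Lemma 5.1 applies. The bound on $L'$ follows from the concavity of $t\mapsto\ln(1+t)$ and from (3). ∎

In principle, a learner could lower an action's on-policy merit by behaving badly after it. The last conclusion of Lemma 5.1 limits this concern for OPEX. From time $T_0$ on, all but an expected $\varepsilon$ fraction of its decisions so far are also fair in the original $Q^*$ sense.

## 6 Comparison of the Bounds

The table lists the exponent of $k$ in the learning time, ignoring polynomial factors.

| Fairness notion | Lower bound | Upper bound |
|---|---|---|
| Ideal merit | $L^*(\alpha)$ | $L^*(\alpha)$ |
| On-policy merit | $L(\alpha)$ | $\frac k{k-1}L(\alpha)$ |
| Minimal fairness | $L(\alpha)$ | $\frac k{k-1}L(\alpha)$ |

For fixed $\alpha$, the first row grows linearly in $H$ and the others stay bounded. For example, with $\gamma=0.99$, $\alpha=0.1$ and $k=10$, we get $L^*\approx229$, $L\approx9.5$ and $L'\approx10.5$.

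The bounds also locate the threshold for efficient learning. Fix $k$, take $\alpha\ge1/H$, and let the other parameters be polynomial in $H$. Then some long-term merit admits learning in time polynomial in $H$ if and only if $\alpha=\Omega(1/\log H)$. Whenever any long-term merit does, the on-policy merit does.

A constant tolerance on unscaled values corresponds to $\alpha=\Theta(1/H)$. There the ideal merit costs $k^{\Theta(H\log H)}$ and the on-policy merit costs $k^{\Theta(H)}$. In particular, the displayed bound for Fair-E³ must be read with a logarithmic factor suppressed in its exponent.

## 7 Conclusion

Protecting the on-policy order of actions, as ADOPS does for shaped rewards, removes the exponential dependence of fair RL on the horizon at every fixed relative tolerance. The remaining dependence on the tolerance is unavoidable for every long-term merit.

The results have some limits. A factor $k/(k-1)$ separates our two on-policy exponents, and our polynomial factors are large. Theorem 4.2 takes $\delta$ inverse-polynomially small, which costs the upper bounds only logarithmic factors. Our negative answer concerns notions that constrain every decision by long-term merit, and it does not cover population-level notions.

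## Impact Statement

Meritocratic fairness is a minimal safeguard and inherits any bias in the reward. These guarantees do not by themselves make a deployed system fair.

## References

- R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- G. Forbes, J. Wang, L. Villalobos-Arias, A. Jhala and D. Roberts. Action-dependent optimality-preserving reward shaping. *ICML*, 2025.
- P. Gajane, A. Saxena, M. Tavakol, G. Fletcher and M. Pechenizkiy. Survey on fair reinforcement learning: Theory and practice. arXiv:2205.10032, 2022.
- J.-F. Hren and R. Munos. Optimistic planning of deterministic systems. *EWRL*, 2008.
- S. Jabbari, M. Joseph, M. Kearns, J. Morgenstern and A. Roth. Fairness in reinforcement learning. *ICML*, 2017. arXiv:1611.03071.
- S. Jabbari and C. Wang. Price of fairness in short-term and long-term algorithmic selections. arXiv:2605.06227, 2026.
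- M. Joseph, M. Kearns, J. Morgenstern and A. Roth. Fairness in learning: Classic and contextual bandits. *NeurIPS*, 2016.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- A. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

## Appendix A: Additional Proofs for OPEX

### A.1 Proof of Lemma 5.1

*The value of the guide.* Suppose the model is accurate and $N\ge T^*_\varepsilon$. Consider the following comparison policy in $\hat M$. It plays $\pi^*$ as long as $h<N$ and $\pi^*(s_h)\in A_h(s_h)$. From the first step at which either condition fails, it is greedy for $\bar Q$. It uses only actions in $A_h$, so by dynamic programming its value of $\hat J$ is at most $\hat J(g)$.

Suppose it switches at $(h,s)$ with $h<N$. By (4),
$$
\bar V_h(s)>\bar Q_h(s,\pi^*(s))+5\beta\ge V^*(s)+3\beta .
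$$
The greedy policy attains $\bar V_h(s)$, so (4) also gives
$$
\bar V_h(s)\le V^*(s)+\beta+\hat{\mathbb P}(\tau<h+w)+\gamma^w .
$$
Hence $\hat{\mathbb P}(\tau<h+w)>\beta$, and the expected intrinsic reward after the switch is at least $1$.

Let $Y=1$ if $\tau<N$, and $Y=\frac1N\sum_{h<N}\hat r(s_h,a_h)$ otherwise. Couple the comparison policy with $\pi^*$ up to the switch. Since $Y\le1$, we obtain $\hat J(g)\ge\hat{\mathbb E}^{\pi^*}Y$. By (S), this is at least $\rho^*-\varepsilon-\beta$. Applying (S) again, with $\Lambda=1+1/\beta$, we get in the true MDP
$$
\mathbb E^g\Big[\frac1N\sum_{h<N}r_h\Big]+\frac1\beta\,\mathbb P^g(\tau<N+w)\ge\rho^*-\varepsilon-3\beta. \tag{11}
$$

*One block.* Condition on the history at the start of a block with an accurate model. Let $\iota$ be the probability that the plan meets a flagged pair before step $N+w$. Let $e$ be the probability that it plays an unknown pair during the block. By (Y2) and the Markov property, $e\ge\kappa\iota$.

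By (Y1), until the first flag the plan coincides with $g$ and plays only known pairs. Thus $\mathbb P^g(\tau<N+w)\le\iota$, and the expected $N$-step average rewards of $g$ and $\pi$ differ by at most $\iota$. If $N\ge T^*_\varepsilon$, then (11) gives
$$
\mathbb E^\pi\Big[\frac1N\sum_{h<N}r_h\Big]\ge\rho^*-\varepsilon-3\beta-\frac{2e}{\beta\kappa}.
$$
For any $N$, (Y1) also shows that the first $N$ steps contain at most $Ne/\kappa$ violations of ideal fairness in expectation.

*One epoch.* Consider the first $T'$ steps of epoch $i$. We use three facts.

- At most $nkm$ blocks play an unknown pair.
- Each block has an inaccurate model with probability at most $\beta$.
- At most $3wT'/B+B\le\beta T'+B$ steps lie outside the first $N$ steps of a complete block.

If $2^i\ge T^*_\varepsilon$, the expected reward therefore falls short of $\rho^*T'$ by at most
$$
(\varepsilon+5\beta)T'+W_i\le\tfrac32\varepsilon T'+W_i .
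$$
For every $i$, the expected number of violations is at most $2\beta T'+W_i$.

*All epochs.* Let $S$ be the total length of the epochs with $2^i<T^*_\varepsilon$. Then $S\le\mathrm{poly}/\kappa$. For $i\ge2$, $W_i$ is at most $\varepsilon/4$ times the length of epoch $i-1$. Summing over the epochs begun by time $T$ gives
$$
\rho^*T-\mathbb E\sum_{t<T}r_t\le\tfrac74\varepsilon T+W_1+S .
$$
Likewise, the expected number of violations is at most $(2\beta+\varepsilon/4)T+W_1$.

Take $T_0=\lceil4(W_1+S+H)/\varepsilon\rceil$. For $T\ge T_0$, the reward shortfall is at most $2\varepsilon T-H$, and the expected number of violations is at most $\varepsilon T$. Finally,
$$
\mathbb E\sum_{t<T}V^*(s_t)\ge\mathbb E\sum_{t<T}(1-\gamma)\sum_{t\le i<T}\gamma^{i-t}r_i\ge\mathbb E\sum_{i<T}r_i-H,
$$
which gives (1). ∎

### A.2 Proof of Theorem 5.2

Fix an accurate model and let $D_h=\bar V_h-\hat V_h^{\pi^-}$. At an unflagged pair with $h<N+2w$, all actions are known and $g=g_h(s)\in A_h(s)$. By (4),
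$$
Q^*(s,g)\ge\hat V^{\pi^-}_h(s)-\beta\ge\bar V_h(s)-\alpha_1-\beta\ge V^*(s)-\alpha .
$$
This proves (Y1). It also proves fairness, since play is uniform everywhere else.

For (Y2), define
$$
x_h=D_h-6\beta H,\qquad\alpha_2=\alpha_1-6\beta H,\qquad G(x)=\big(x_+^p-\alpha_2^p\big)_+ .
$$
The function $G$ is convex and nondecreasing. We show by backward induction that $u_h(s)\ge G(x_h(s))/k$. At $h=B$ both sides vanish. For $h<B$ there are three cases.

- If $s$ has an unknown action, then $u_h(s)\ge1/k$, and $G(x_h(s))\le1$.
- If $x_h(s)\le\alpha_2$, the right side is zero.
- Otherwise $x=x_h(s)>\alpha_2$, so the pair is flagged and play is uniform. Let $a=\pi^-_h(s)$. By (5), $x\le\gamma P_{s,a}x_{h+1}$. Jensen's inequality and $\gamma^{-p}=k$ give
$$
u_h(s)\ge\frac1kP_{s,a}u_{h+1}\ge\frac{G(x/\gamma)}{k^2}=\frac{x^p-\alpha_2^p/k}{k}\ge\frac{G(x)}k .
$$

The first and third cases also show that every flagged pair has $u_h(s)\ge\alpha_2^p/(2k)$. Since $\alpha_2\ge\alpha-11\beta H\ge\alpha(1-1/(2p))$, we have $\alpha_2^p\ge\alpha^p/2=k^{-L^*(\alpha)}/2$. This is the stated yield, and Lemma 5.1 completes the proof. ∎

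## Appendix B: Proofs of the Lower Bounds

Both constructions start from a deterministic MDP and add *resets*. At every step, with probability $\eta\le\alpha/(16H^2)$, the process returns to its start state instead of making its usual move. This has three consequences.

- The MDP is unichain, and every stationary policy is within $(1-\eta)^t$ of stationarity at time $t$. Hence $T^*_\varepsilon\le\lceil1/(\eta\varepsilon)\rceil$.
- Coupling until the first reset shows that the value of any policy changes by at most $(1-\gamma)\sum_t\gamma^t\eta t\le\eta H$.
- We have $2\eta H<\alpha/\gamma-\alpha$. So a gap of at least $\alpha/\gamma$ without resets remains larger than $\alpha$ with them.

### B.1 Proof of Theorem 4.1

*Construction.* Let $\ell=\lfloor L\rfloor-2$ for the first bound and $\ell=\lfloor L/2\rfloor-1$ for the second. In both cases $\ell\ge6$. Put $\bar\alpha=\alpha/\gamma$ and $v_j=\bar\alpha H(1-\gamma^j)$, so that $v_j=\gamma v_{j-1}+\bar\alpha$.

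The numbers $d_j=\gamma^j-v_j$ satisfy $d_{j+1}=\gamma d_j-\bar\alpha$. They are nonnegative for $j\le L(\bar\alpha)$, and $L(\bar\alpha)\ge L-1$. Therefore
$$
\gamma^j-v_j\ge\alpha\qquad\text{for }j\le L-2. \tag{12}
$$

The MDP $M_x$, for $x\in\{0,1\}$, has the following states:

- corridor states $c_\ell,\dots,c_1$, with reward $0$;
- an absorbing end $c_0$, with reward $x$;
- absorbing exits $E_1,\dots,E_\ell$, where $E_j$ has reward $v_j/\gamma$.

At $c_j$ with $j\ge1$, one *forward* action leads to $c_{j-1}$ and the other $k-1$ actions lead to $E_j$. The start is $c_\ell$, and $\eta=\alpha/(16(\ell+H^2))$.

Let $\Delta=1-v_\ell/\gamma$. By (12), $\Delta\ge\alpha$, so all rewards lie in $[0,1]$. For the second choice of $\ell$, (12) also gives $(1+\gamma^\ell)v_\ell=v_{2\ell}\le\gamma^{2\ell}$, and hence $\Delta\ge1/2$.

*The end is rarely reached.* Consider $M_0$ without resets. Exiting at $c_j$ is worth exactly $v_j$. Going forward is worth at most $\gamma v_{j-1}=v_j-\bar\alpha$ under every continuation. With resets, each exit action therefore still dominates the forward action. So, outside an event of probability $\delta$, the forward action has probability at most $1/k$ at every corridor visit.

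Reaching $c_0$ requires $\ell$ consecutive forward moves. From any given time, the chance of making $\ell$ consecutive forward moves, each of conditional probability at most $1/k$, is at most $k^{-\ell}$. Let $T=\lfloor k^\ell/4\rfloor$, and note that $T\ge2\ell$. Then $c_0$ is reached before time $T$ with probability at most $\delta+Tk^{-\ell}\le1/2$. The same holds in $M_1$, because the two MDPs agree until $c_0$ is reached.

*The learner is suboptimal in $M_1$.* By (12), the optimal policy always goes forward. Thus $\rho^*=(1-\eta)^\ell\ge1-\eta\ell$.

At a time $t\in[\ell,T)$, the learner is in the corridor only if a reset occurred in the last $\ell$ steps. It is therefore at an exit with probability at least $1/2-\eta\ell$. Every exit has $V^*\le1-\Delta+\eta H$. Since at least half of the times $t<T$ satisfy $t\ge\ell$,
$$
\rho^*-\frac1T\,\mathbb E\sum_{t<T}V^*(s_t)\ge\frac\Delta4-\eta(2\ell+H)\ge\frac\Delta8>2\varepsilon .
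$$
So the learning time exceeds $k^\ell/4$, which gives both bounds. ∎

### B.2 Proof of Theorem 4.2

Here each forward move gives up access, for a long time, to a different state that might be rewarding.

*Construction.* Let $\ell=\lfloor L^*\rfloor-3\ge2$. The states are pairs $(i,j)$ with $i\in\mathbb Z_R$ and level $j\in\{0,\dots,\ell\}$. From $(i,j)$ with $j\ge1$, the forward action leads to $(i+1,j-1)$ and every other action leads to $(i+1,\ell)$. States at level $0$ are absorbing.

In the MDP $M_c$, for $c\in\mathbb Z_R$, the state $(c,0)$ has reward $1$ and all other states have reward $0$. The start is $(0,\ell)$, and $\eta=\alpha/(16(R+H^2))$. The choice of $R$ ensures that $R>\ell$, $R\ge8H$ and $\gamma^R\le1-\gamma$.

*Level $0$ is rarely reached.* Without resets, $Q^*(s,a)=\gamma^d$, where $d$ is the length of the shortest path to $(c,0)$ that begins with $a$. Fix $(i,j)$ with $j\ge1$, and let $c=i+\ell+1$.

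Every non-forward action has $d=\ell+1$. Now consider a path that starts with the forward action and ends on first reaching level $0$. Either all its moves are forward and its length is $j\le\ell$, or its length is at least $\ell+2$. To end at $(c,0)$, its length must be congruent to $\ell+1$ modulo $R$. So the forward action has $d\ge\ell+1+R$, and the gap in $Q^*$ is at least
$$
\gamma^{\ell+1}(1-\gamma^R)\ge\gamma^{\ell+2}\ge\alpha/\gamma .
$$
Fairness in $M_{i+\ell+1}$ thus limits the forward probability to $1/k$ at every state $(i,j)$ with $j\ge1$.

All $R$ MDPs generate the same law of histories until level $0$ is reached. By a union bound over $i$, the limit is respected at every step before then, except with probability $R\delta\le1/4$. Reaching level $0$ requires $\ell$ consecutive forward moves. As in Appendix B.1, with $T=\lfloor k^\ell/4\rfloor$, level $0$ is reached before time $T$ with probability at most $1/2$.

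*The learner is suboptimal in $M_0$.* In the Bellman equation, resets only add a constant and replace $\gamma$ by $\gamma(1-\eta)$. Optimal policies therefore follow shortest paths to $(0,0)$. This state is $R$ steps from the start, so $\rho^*\ge1-\eta R$.

For $i\in\{0,\dots,R-1\}$ and $j\ge1$, the state $(i,j)$ is at least $R-i$ steps from $(0,0)$. Hence $V^*(i,j)\le\gamma^{R-i}+\eta H$.

Suppose level $0$ is not reached before time $T$. Between resets, the first coordinate runs through $0,1,2,\dots$ modulo $R$. Since $\gamma^{R-i}$ increases along each cycle, its average over any such run is at most its average over a full cycle. That average is at most $H/R\le1/8$. It follows that
$$
\rho^*-\frac1T\,\mathbb E\sum_{t<T}V^*(s_t)\ge1-\eta R-\Big(\frac12+\frac18+\eta H\Big)>\frac14\ge2\varepsilon .
$$
So the learning time exceeds $k^\ell/4\ge k^{L^*-4}/4$. ∎
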